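# The Regret Exponent of Polynomial-Time Convolutional Neural Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Image recommendation is naturally modeled as a contextual bandit whose reward function is a convolutional neural network (CNN). The known $\tilde{\mathcal O}(\sqrt T)$ guarantees for such problems contain kernel-dependent quantities that can grow with $T$. We determine which power of $T$ is attainable when the remaining factor must be polynomial in the image size.

Consider norm-bounded CNNs of fixed depth and arbitrary width, with GELU or erf activations, or with sigmoid or softplus activations and small weights. We give a polynomial-time algorithm whose regret exponent is $7/10$ on arbitrary arm sequences, and we prove that $7/10$ is optimal under the hypergraphic planted clique conjecture. The exponent is exactly $2/3$ with unlimited computation. It is exactly $3/4$ for kernel policies, a family that includes linearized CNN-UCB. For sigmoid and softplus networks, as the weights grow, the polynomial-time exponent tends to $3/4$ and the kernel exponent tends to $1$.

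## 1 Introduction

A platform that displays one of several images learns only how the displayed image performs. It must therefore balance exploring new images against showing those it believes to be good. In the contextual bandit model of this problem, the images are arms and the expected reward is an unknown function of the pixels.

Ban and He [2021] proposed to learn this function with a smooth CNN and to explore with an upper confidence bound. Their algorithm, CNN-UCB, comes with a regret bound of the form $\tilde{\mathcal O}(\sqrt T)$. Like other neural bandit bounds, it is derived through the neural tangent kernel, and it contains an effective dimension and a norm that depend on the arms and on $T$.

This leaves a basic question open. If the reward really is a smooth CNN, what regret can an efficient learner guarantee, and can kernel methods reach it? Our contributions are the following.

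1. We give a polynomial-time algorithm with regret $\tilde{\mathcal O}(\sqrt n\,d^{1/10}T^{7/10})$ for $n$ arms of dimension $d\le\sqrt T$. It applies to norm-bounded CNNs of any width with entire activations such as GELU, or with small weights. It needs no distributional or eigenvalue assumption on the arms.
2. We prove a matching computational lower bound under the hypergraphic planted clique conjecture. The same reduction excludes efficient $\sqrt T$ regret even for networks with a constant number of channels.
3. We show unconditionally that the optimal exponent is $2/3$ over all algorithms and $3/4$ over kernel policies.
4. For sigmoid and softplus networks with large weights, we show that the polynomial-time exponent tends to $3/4$, whereas every kernel policy has nearly linear regret.

Section 2 reviews related work and Section 3 defines the problem. Sections 4 and 5 give the algorithm and the theorems. Section 6 proves the main upper bound and Section 7 concludes. The other proofs are in the Appendix.

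## 2 Related Work

**Contextual bandits.** We explore by inverse-gap weighting [Abe and Long, 1999; Foster and Rakhlin, 2020], which reduces the bandit problem to online regression. For a Hilbert ball it gives the optimal dimension-free exponent $3/4$.

**Neural bandits.** NeuralUCB [Zhou et al., 2020], NeuralTS [Zhang et al., 2021] and CNN-UCB are analyzed near initialization. Kassraie and Krause [2022] obtain the exponent $1-1/(2d)$ for rewards in the tangent kernel space of a ReLU network. Deb et al. [2024] show that the usual effective-dimension bounds can be linear in $T$. Their own guarantees assume a lower bound on the smallest eigenvalue of the tangent kernel matrix.

**Learning smooth networks.** Kernel embeddings of norm-bounded networks appear in Zhang et al. [2016] and Goel et al. [2017]. For the limits of fixed features in supervised learning, see Yehudai and Shamir [2019] and Barzilai [2026].

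Our algorithm builds on four known tools:

- tensor flattening [Richard and Montanari, 2014];
- online PCA [Karnin and Liberty, 2015];
- the forecaster of Vovk [2001] and Azoury and Warmuth [2001];
- matrix exponential weights [Tsuda et al., 2005; Hazan et al., 2012] with a second-order correction [Steinhardt and Liang, 2014].

The new step is a data-dependent decomposition of the Taylor tensors that makes flattening effective for arbitrary arms.

**Computational lower bounds.** Hypergraphic planted clique is a standard assumption for tensor problems [Zhang and Xia, 2018; Luo and Zhang, 2020; Brennan and Bresler, 2020]. We start from the known reduction to a spiked Gaussian tensor. Assos et al. [2026] use the same conjecture for a tracking problem in online convex optimization.

## 3 Problem Definition

**Notations.** We write $[T]=\{1,\dots,T\}$ and assume $T\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the spectral norm of a matrix. A *unit tensor* is a tensor product of unit vectors. The nuclear norm $\|\Theta\|_*$ is the least $\ell_1$ norm of the coefficients in an expansion of $\Theta$ into unit tensors. The notation $\tilde{\mathcal O}$ hides logarithms of $n,d,T$ and constants depending on $\sigma,L,B$ below.

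**Bandit model.** An arm is an image $x\in\mathbb R^{c\times p}$ with $\|x\|_F\le1$, viewed as a vector of dimension $d=cp$. In round $t$, an adversary who sees the history offers arms $x_{t,1},\dots,x_{t,n}$. The learner plays one of them, $x_t$, and observes
$$r_t=f^*(x_t)+\xi_t .$$
The noise is conditionally centered and $1$-sub-Gaussian, and $0\le f^*\le1$ on the offered arms. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_i f^*(x_{t,i})-f^*(x_t)\Big).$$

**Reward functions.** A CNN with activation $\sigma$ and patch operator $\phi$ computes
$$h^0=x,\qquad h^l=\sigma\big(W^l\phi(h^{l-1})+b^l\big),\qquad f(x)=\langle W^{L+1},h^L\rangle+b^{L+1}.$$
A first-layer unit with filter $w$ has *path norm* $\kappa=\|w\|$. A later unit, or the output, with incoming weights $w_i$ from units of path norm $\kappa_i$, has path norm $\sum_i|w_i|\kappa_i$.

We assume that $f^*$ lies in $\mathcal F(L,B)$, the class of CNNs with at most $L$ hidden layers and all path norms at most $B$. The channels, kernel sizes and biases are unrestricted. Taking $p=1$ gives fully connected networks.

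**Lazy policies.** A policy is *lazy* if, given an initial random seed, its action distribution in each round is determined by

1. the offered arms;
2. the multiset of previously played arms;
3. $n$ statistics $\sum_{s<t}\omega_i(x_s)r_s$, whose weight functions $\omega_1,\dots,\omega_n$ are determined by the seed and items 1 and 2.

This covers kernel ridge regression with any kernel and regularizer fixed in advance, combined with UCB, Thompson sampling, $\epsilon$-greedy or inverse-gap weighting. It also covers CNN-UCB with the network replaced by its linearization at initialization.

**Regret exponents.** Fix $\sigma,L,B$. Let $\alpha_{\rm all}$ be the infimum of all $\alpha$ for which some algorithm and some constant $C$ guarantee
$$R_T\le C(nd)^C\,T^\alpha\qquad\text{for all }n,d,T\text{ and all }f^*\in\mathcal F(L,B).$$
Define $\alpha_{\rm lazy}$ by allowing only lazy policies, and $\alpha_{\rm poly}$ by allowing only algorithms with running time polynomial in $n,d,T$. We count real arithmetic operations and treat Gaussian sampling and eigendecomposition as polynomial-time primitives.

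## 4 Proposed Algorithm

A smooth network is a linear function of the tensor powers $x^{\otimes\ell}$. We split each power into a low-dimensional part and a sum of rank-one matrices whose two factors both have small empirical covariance. Ridge regression learns the first part and matrix exponential weights learns the second.

Let $J=\lceil\log_2T\rceil$. The algorithm maintains growing subspaces
$$V_0=\mathbb R,\qquad V_i\subseteq V_{i-1}\otimes\mathbb R^d\quad(i\in[J]),$$
with orthogonal projectors $P_i$. For an arm $x$, define
$$v_i=P_ix^{\otimes i},\qquad u_i=v_{i-1}\otimes x,\qquad e_i=u_i-v_i,\qquad \bar e_i=x^{\otimes i}-v_i .$$
By nesting, $v_i=P_iu_i$. All four vectors therefore have norm at most one. Telescoping gives
$$\bar e_\ell=\sum_{i=1}^{\ell}e_i\otimes x^{\otimes(\ell-i)},\qquad
x^{\otimes\ell}=v_\ell+\sum_{i=1}^{\ell}e_i\otimes v_{\ell-i}+\sum_{i=1}^{\ell-1}e_i\otimes\bar e_{\ell-i}.\tag{1}$$

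Let $z(x)$ be the concatenation of $v_0,\dots,v_J$ and all $e_i\otimes v_j$ with $i\ge1$, $j\ge0$, $i+j\le J$. Let $X(x)$ be the block-diagonal matrix consisting of one $1\times1$ zero block and the blocks
$$\begin{pmatrix}0&e_i\bar e_j^\top\\ \bar e_je_i^\top&0\end{pmatrix},\qquad i,j\ge1,\quad i+j\le J .$$

**Algorithm 1.** Input: $T,\Lambda,\Delta,\eta,\gamma$. Start with $V_1=\dots=V_J=\{0\}$ and $S_1=0$. In round $t$:

1. Set $Q_t=e^{S_t}/\operatorname{tr}e^{S_t}$. For each offered arm $x$, compute
$$\omega_s(x)=z(x)^\top\Big(I+z(x)z(x)^\top+\sum_{s'<t}z_{s'}z_{s'}^\top\Big)^{-1}z_s\qquad(s<t),$$
$$\tilde X(x)=X(x)-\sum_{s<t}\omega_s(x)X_s,\qquad y_t(x)=\sum_{s<t}\omega_s(x)r_s+\Lambda\langle Q_t,\tilde X(x)\rangle .$$
Let $\hat f_t(x)$ be $y_t(x)$ clipped to $[0,1]$.
2. Let $b$ maximize $\hat f_t(x_{t,b})$. Play arm $i\ne b$ with probability
$$\frac1{n+\gamma\big(\hat f_t(x_{t,b})-\hat f_t(x_{t,i})\big)},\tag{2}$$
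and play arm $b$ with the remaining probability.
3. Store the values $z_t,X_t,\tilde X_t,u_{i,t}$ of the played arm. They are never recomputed. Set
$$S_{t+1}=S_t-\eta\big(\hat f_t(x_t)-r_t\big)\tilde X_t-2\eta^2\tilde X_t^2 .$$
4. For each $i\in[J]$: while some unit vector $w\perp V_i$ has $\sum_{s\le t}\langle w,u_{i,s}\rangle^2>\Delta$, add a maximizing $w$ to $V_i$.

A maximizer in Step 4 lies in the span of the vectors $(I-P_i)u_{i,s}$, so nesting is preserved. Appendix A explains how to run the algorithm without forming tensor powers.

## 5 Main Theorems

We use a complex version of the Lipschitz condition on the activation.

**Condition (Lipschitz on a strip).** The activation $\sigma:\mathbb R\to\mathbb R$ is not affine. For some $\rho>0$ and $\mu\ge1$, it extends holomorphically to a neighborhood of the strip $|\operatorname{Im}z|\le\rho$, and $|\sigma'|\le\mu$ on that strip.

Sigmoid, softplus and tanh satisfy the Condition. GELU and erf satisfy it for every $\rho$, with $\mu$ depending on $\rho$. We assume the Condition throughout. We call $\mathcal F(L,B)$ *tame* if the Condition holds for every $\rho$, or if $4B(2\mu)^{L-1}\le\rho$.

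**Theorem 1.** *Let $\mathcal F(L,B)$ be tame. With the parameters given in Section 6, Algorithm 1 runs in polynomial time and satisfies*
$$R_T=\tilde{\mathcal O}\big(\sqrt n\,d^{1/10}T^{7/10}+\sqrt{ndT}\big).$$

The matching lower bound uses the following conjecture.

**Hypergraphic planted clique (HPC).** Fix $k\ge3$ and $\delta\in(0,1/2)$. Consider a uniformly random $k$-uniform hypergraph on $V$ vertices, either unchanged or with a clique planted on a uniformly random set of $\lceil V^{1/2-\delta}\rceil$ vertices. No polynomial-time test distinguishes the two cases with error probability tending to zero.

**Theorem 2.** *Assume HPC and fix $B,\epsilon>0$. No polynomial-time algorithm has $R_T=\mathcal O(T^{7/10-\epsilon})$ on all instances with $n=2$, $d\le T^\epsilon$, $f^*\in\mathcal F(1,B)$ and arms fixed in advance. The same holds with $2/3$ in place of $7/10$ for networks whose number of channels is bounded by a constant depending on $\epsilon$.*

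The networks in the last statement have only $\mathcal O(d)$ parameters. Running EXP4 [Auer et al., 2002] on a parameter grid gives regret $\tilde{\mathcal O}(\sqrt{dT})$ for them, in exponential time.

**Theorem 3.** *If $\mathcal F(L,B)$ is tame, then $\alpha_{\rm all}=2/3$ and $\alpha_{\rm lazy}=3/4$.*

The last theorem covers all weight scales and shows that tameness cannot be dropped from Theorem 1.

**Theorem 4.** *Let $B\ge1$.*

1. *For every $L$, a polynomial-time algorithm has $R_T\le C\sqrt n\,T^{3/4}$ on $\mathcal F(L,B)$. The constant $C$ and the degree of the running time depend only on $\rho,\mu,L,B$.*
2. *For sigmoid and softplus, $\alpha_{\rm all}\ge3/4-4/B$ and $\alpha_{\rm lazy}\ge1-8/B$. The hard instances have $n=2$, $L=1$ and $d=\mathcal O(\log T)$.*
3. *Assume HPC. For sigmoid and softplus and every $\epsilon>0$, there is a $B$ such that no polynomial-time algorithm has $R_T=\mathcal O(T^{3/4-\epsilon})$ on all two-armed instances in $\mathcal F(2,B)$ with at most $T^\epsilon$ parameters.*

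The resulting exponents are below. Only the lower bound for the starred entry is conditional.

| Reward class | $\alpha_{\rm all}$ | $\alpha_{\rm poly}$ | $\alpha_{\rm lazy}$ |
|---|---|---|---|
| Any tame class | $2/3$ | $7/10^{\,*}$ | $3/4$ |
| Sigmoid or softplus, limit $B\to\infty$ | $3/4$ | $3/4$ | $1$ |

**Comparison with existing works.** To our knowledge, the best previous polynomial-time exponent for tame classes is $3/4$. It follows by combining a kernel embedding as in Zhang et al. [2016] with Foster and Rakhlin [2020]. Theorem 3 shows that no choice of kernel or exploration bonus improves it, and Theorems 1 and 2 give the optimal efficient improvement. Theorem 3 also shows that the data-dependent factors in a valid $\tilde{\mathcal O}(\sqrt T)$ bound cannot in general be bounded by a polynomial in $d$ and $\log T$.

## 6 Taylor Tensors and Main Proof

We use three lemmas, proved in Appendix A.

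**Lemma 6.1.** *For a tame class there is a constant $\Lambda=\Lambda(\sigma,L,B)\ge1$ such that*
$$f^*(x)=\sum_{\ell\ge0}\langle\Theta_\ell,x^{\otimes\ell}\rangle\quad(\|x\|\le1),\qquad\sum_\ell2^\ell\|\Theta_\ell\|_*\le\Lambda .$$

**Lemma 6.2.** *On every run of Algorithm 1, $\dim V_i\le T/\Delta$ for $i\ge1$, and*
$$\sum_tX_t^2\preceq\Gamma I,\qquad\Gamma=(J+1)^4(\Delta+1).$$

**Lemma 6.3** [Foster and Rakhlin, 2020]. *If arms are drawn by (2) and $\mathbb E\sum_t(\hat f_t(x_t)-f^*(x_t))^2\le\mathcal E$, then $R_T\le2nT/\gamma+\gamma\mathcal E$.*

We also use the inequality of Vovk [2001] and Azoury and Warmuth [2001]. Let $A_t=I+\sum_{s\le t}z_sz_s^\top$ and $\lambda_t=z_t^\top A_t^{-1}z_t$. For any reals $a_t$, put $\hat a_t=\sum_{s<t}\omega_s(x_t)a_s$. Then for every $\theta$,
$$\sum_t(\hat a_t-a_t)^2\le\sum_t(\langle\theta,z_t\rangle-a_t)^2+\|\theta\|^2+\sum_t\lambda_ta_t^2 .\tag{3}$$
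Moreover, $\lambda_t\le1$ and $\sum_t\lambda_t\le\log\det A_T$.

**Proof of Theorem 1.** Take $\Lambda$ from Lemma 6.1, and set
$$\Delta=d^{2/5}T^{4/5},\qquad\eta=(8\Gamma)^{-1/2},\qquad\gamma=\sqrt{nT/(d^{1/5}T^{2/5}+d)} .$$

*Step 1: a fixed comparator.* Let $\theta^*$ have component $\Theta_\ell$ opposite $v_\ell$ and component $\Theta_{i+j}$ opposite $e_i\otimes v_j$. Then
$$\|\theta^*\|^2\le\sum_\ell(\ell+1)\|\Theta_\ell\|_*^2\le\Lambda^2 .$$

Expand $\Theta_{i+j}$ optimally into unit tensors and cut each after its $i$-th factor. This gives $\Theta_{i+j}=\sum_kc_k\,w_k\otimes w_k'$ with unit vectors $w_k,w_k'$ and $c_k\ge0$. Let the $(i,j)$ block of $Q^*$ be
$$\frac1{2\Lambda}\sum_kc_k\binom{w_k}{w_k'}\binom{w_k}{w_k'}^{\!\top}.$$
These blocks have total trace at most $\sum_\ell\ell\|\Theta_\ell\|_*/\Lambda\le1$. Put the remaining trace in the $1\times1$ block, so that $Q^*\succeq0$ and $\operatorname{tr}Q^*=1$.

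The Taylor terms of degree above $J$ contribute at most $\Lambda/T$. Hence by (1), whatever the current subspaces are,
$$\big|f^*(x)-\langle\theta^*,z(x)\rangle-\Lambda\langle Q^*,X(x)\rangle\big|\le\Lambda/T .\tag{4}$$

*Step 2: the ridge part.* Put $m_t=f^*(x_t)-\Lambda\langle Q^*,X_t\rangle$. Since $\|X_t\|\le1$, we have $|m_t|\le1+\Lambda$. Apply (3) with $a_t=m_t+\xi_t$ and $\theta=\theta^*$, and let $\delta_t=\hat a_t-m_t$.

The quantities $\hat a_t,m_t,z_t,\lambda_t$ are determined before $\xi_t$. Taking expectations, the noise variances on the two sides cancel, and (4) gives
$$\mathbb E\sum_t\delta_t^2\le2\Lambda^2+\big((1+\Lambda)^2+1\big)\,\mathbb E\log\det A_T .$$
Each component of $z_t$ lies in the final value of $V_\ell$ or of $V_{i-1}\otimes\mathbb R^d\otimes V_j$. By Lemma 6.2, the $z_t$ span a space of dimension at most $(J+1)^2d(1+T/\Delta)^2$. Also $\|z_t\|\le J+1$. Therefore
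$$\mathbb E\sum_t\delta_t^2=\tilde{\mathcal O}\big(d(1+T/\Delta)^2\big).\tag{5}$$

*Step 3: the matrix part.* Fix a vector $w$ and apply (3) with $\theta=0$ to each coordinate of the sequence $X_tw$. This gives $\sum_t\|\tilde X_tw\|^2\le2\sum_t\|X_tw\|^2$. So on every run,
$$\sum_t\tilde X_t^2\preceq2\Gamma I,\qquad\eta\|\tilde X_t\|\le\tfrac12 .$$

Let $g_t=\hat f_t(x_t)-f^*(x_t)\in[-1,1]$, and let $\mathbb E_t$ denote expectation given the history and $x_t$. For $|s|\le1/2$,
$$\mathbb E_t\,e^{-(g_t-\xi_t)s-2s^2}\le e^{-g_ts-s^2}\le1-g_ts .$$
Apply this to the eigenvalues of $\eta\tilde X_t$. The Golden–Thompson inequality $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ and Jensen's inequality then yield
$$\mathbb E_t\log\operatorname{tr}e^{S_{t+1}}\le\log\operatorname{tr}e^{S_t}-\eta g_t\langle Q_t,\tilde X_t\rangle .$$
In the other direction,
$$\mathbb E\log\operatorname{tr}e^{S_{T+1}}\ge\mathbb E\langle Q^*,S_{T+1}\rangle\ge-\eta\,\mathbb E\sum_tg_t\langle Q^*,\tilde X_t\rangle-4\eta^2\Gamma .$$
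Since $\log\operatorname{tr}e^{S_1}=\mathcal O(J\log(2d))$ and $4\eta^2\Gamma=1/2$, we obtain
$$\mathbb E\sum_tg_t\langle Q_t-Q^*,\tilde X_t\rangle\le\tilde{\mathcal O}(\sqrt\Delta).\tag{6}$$

*Step 4: conclusion.* By the definitions,
$$y_t(x_t)-f^*(x_t)=\Lambda\langle Q_t-Q^*,\tilde X_t\rangle+\delta_t .$$
Because $f^*(x_t)\in[0,1]$, clipping gives $g_t^2\le g_t\,(y_t(x_t)-f^*(x_t))$. Using $g_t\delta_t\le(g_t^2+\delta_t^2)/2$ together with (5) and (6),
$$\mathbb E\sum_tg_t^2=\tilde{\mathcal O}\big(\sqrt\Delta+d(1+T/\Delta)^2\big)=\tilde{\mathcal O}\big(d^{1/5}T^{2/5}+d\big).$$
Lemma 6.3 completes the proof. ∎

## 7 Conclusion

For tame CNN rewards, unrestricted, polynomial-time and lazy learners have regret exponents $2/3$, $7/10$ and $3/4$, with the middle lower bound conditional on HPC. For sigmoid and softplus with large weights, efficient learners retain the exponent $3/4$ while lazy learners have nearly linear regret.

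Our results are theoretical, and neither of our polynomial-time algorithms trains a CNN by gradient descent. Whether such training can reach these exponents is open. For tame networks of width polynomial in $d$, we locate the efficient exponent only in $[2/3,7/10]$.

## A Proofs for Section 6

**Proof of Lemma 6.1.** Give a series $g=\sum_\ell\langle\Theta_\ell,x^{\otimes\ell}\rangle$ the norm $|g|_*=\sum_\ell2^\ell\|\Theta_\ell\|_*$. This norm is submultiplicative and bounds $|g(x)|$ on the unit ball.

Cauchy's estimate for $\sigma'$ gives $|\sigma^{(j)}(b)|/j!\le\mu\rho^{1-j}$ for real $b$ and $j\ge1$. Hence
$$|g|_*\le\rho/2\quad\Longrightarrow\quad|\sigma(b+g)-\sigma(b)|_*\le2\mu|g|_* .$$

Subtract from each pre-activation its value at $x=0$, absorbing that value into $b$. A first-layer pre-activation then has norm at most $2\kappa$. Suppose that the pre-activations in layer $l$ have norm at most $C_l\kappa$, and that the Condition holds with some $\rho\ge2BC_l$. Then the same bound holds in layer $l+1$ with $C_{l+1}=2\mu C_l$. Both alternatives in the definition of tameness allow this step for every $l\le L$.

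So $|f^*-f^*(0)|_*$ is bounded by a constant. Since $f^*\in[0,1]$ at an offered arm, $|f^*(0)|$ is bounded as well. ∎

**Proof of Lemma 6.2.** Fix $i$ and drop it from the notation. The added directions are orthonormal, and each satisfies $\sum_s\langle w,u_s\rangle^2>\Delta$. Since $\sum_s\|u_s\|^2\le T$, there are at most $T/\Delta$ of them.

Let $P^t$ be the projector at the start of round $t$. Step 4 of the algorithm ensures
$$P^tw=0\quad\Longrightarrow\quad\sum_{s\le t}\langle w,u_s\rangle^2\le(\Delta+1)\|w\|^2 .\tag{7}$$

Given a unit vector $w$, put $w_t=(P^{t+1}-P^t)w$ for $t<T$, $w_T=(I-P^T)w$, and $w_t=0$ for $T<t\le2^J$. These vectors are orthogonal, and the residual $e_s=(I-P^s)u_s$ satisfies
$$\langle w,e_s\rangle=\sum_{t\ge s}\langle w_t,u_s\rangle .$$

The interval $[s,2^J]$ is a disjoint union of at most $J+1$ dyadic intervals. For a dyadic interval $D$ with left endpoint $t\le T$, the vector $w_D=\sum_{t'\in D}w_{t'}$ satisfies $P^tw_D=0$. The interval $D$ is used only for $s\le t$. By Cauchy–Schwarz and (7),
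$$\sum_s\langle w,e_s\rangle^2\le(J+1)(\Delta+1)\sum_D\|w_D\|^2\le(J+1)^2(\Delta+1).$$

For $\|y\|\le1$ we have $(e\otimes y)(e\otimes y)^\top\preceq ee^\top\otimes I$. The first identity in (1) and Cauchy–Schwarz therefore give
$$\Big\|\sum_s\bar e_{j,s}\bar e_{j,s}^\top\Big\|\le J^2(J+1)^2(\Delta+1).$$
Finally, $X^2$ is block diagonal with blocks $\|\bar e_j\|^2e_ie_i^\top$ and $\|e_i\|^2\bar e_j\bar e_j^\top$. ∎

**Proof of Lemma 6.3.** Fix a round. Let $p_i$ be the sampling probabilities, $D_i$ the estimated gaps, $g_i$ the prediction errors and $a$ an optimal arm. The conditional regret equals
$$\sum_ip_iD_i-D_a-g_a+\sum_ip_ig_i .$$
By (2), $\sum_ip_iD_i\le(n-1)/\gamma$ and $1/p_a\le n+\gamma D_a$. Moreover,
$$-g_a\le\frac\gamma2p_ag_a^2+\frac1{2\gamma p_a},\qquad\sum_ip_ig_i\le\frac\gamma2\sum_ip_ig_i^2+\frac1{2\gamma}.$$
The total is at most $2n/\gamma+\gamma\sum_ip_ig_i^2$. Sum over the rounds. ∎

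**Running time.** Store an orthonormal basis of $V_i$ in the coordinates of $V_{i-1}\otimes\mathbb R^d$, padding with zeros as the bases grow. The recursion $v_i=P_i(v_{i-1}\otimes x)$ gives $u_i,v_i,e_i,z$ in polynomially many coordinates. For $s\le t$,
$$\langle\bar e_{j,s},\bar e_{j,t}\rangle=\langle x_s,x_t\rangle^j-\langle P_j^tx_s^{\otimes j},P_j^tx_t^{\otimes j}\rangle ,$$
and the same formula applies to offered arms. We can thus compute coordinates on the span of the stored $e$'s and $\bar e$'s. The matrix $S_t$ is supported on this span, and $e^{S_t}$ is the identity on its complement, whose dimension is known. Every step is therefore linear algebra of polynomial size.

## B Hard Instances

All lower bounds use $n=2$, $p=1$ and $\mathcal N(0,1)$ noise. Changing the mean rewards by at most $T^{-2}$ changes the law of the interaction by at most $T^{-3/2}$ in total variation, so it changes the regret by $\mathcal O(1)$. It therefore suffices to realize the desired rewards to accuracy $T^{-2}$.

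**Lemma B.1 (products).** *For fixed $k$ and $C\ge k$, a linear combination of finitely many units $\sigma(b+\langle w,y\rangle)$ equals $y_1\cdots y_k+\mathcal O(\|y\|^{C+1})$ as $y\to0$.*

*Proof.* The Condition excludes polynomials, so $\sigma^{(k)}(b)\ne0$ for some $b$. Solving a Vandermonde system gives coefficients with $\sum_{j=0}^Cc_j\sigma(b+jz)=z^k+\mathcal O(|z|^{C+1})$. Now use the polarization identity
$$y_1\cdots y_k=\frac1{2^kk!}\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\,\langle s,y\rangle^k.\qquad∎$$

Let $\mathbf e_1,\dots,\mathbf e_M$ be the standard basis of $\mathbb R^M$. For $i\in[M]^k$ and $s=\pm1$, define the *grid arms*
$$x(i,s)=M^{-1/k}(s\,\mathbf e_{i_1},\mathbf e_{i_2},\dots,\mathbf e_{i_k})\in\mathbb R^{kM}.$$

**Lemma B.2 (grids).** *Fix $k,C,B$ and let $M$ be large. Suppose $\Theta\in(\mathbb R^M)^{\otimes k}$ is a combination of $K$ unit tensors whose coefficients have $\ell_1$ norm at most $M^{-2}$. Then some network in $\mathcal F(1,B)$ with $\mathcal O(K)$ channels is within $M^{-C}$ of $\frac12+s\Theta_i$ at every $x(i,s)$.*

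*Proof.* For a unit tensor $U=w_1\otimes\dots\otimes w_k$, apply Lemma B.1 with $y_j$ equal to $c_0$ times the inner product of $w_j$ with the $j$-th block of $x$. A small constant $c_0$ keeps the filter norms below $B$. The product equals $c_0^kM^{-1}sU_i$, so summing the terms of $\Theta$ needs output path norm $\mathcal O(1/M)$. Since $\|y\|=\mathcal O(M^{-1/k})$, a high enough order in Lemma B.1 gives the stated accuracy. ∎

On the cube $\{\pm d^{-1/2}\}^d$, let $\chi_S(x)=\prod_{i\in S}\operatorname{sign}x_i$.

**Lemma B.3 (parities).** *Let $\sigma$ be sigmoid or softplus, and fix $B,C\ge1$. Let $d$ be large, $d/C\le q\le d$ and $|S|\le q$. Then $2^{-8\sqrt{dq}/B}\chi_S$ is computed on the cube, to accuracy $2^{-Cd}$, by one hidden layer of $\mathcal O(d^2)$ units with filter norms at most $B$ and output path norm at most $1$.*

*Proof.* Put $\beta=2B/\sqrt{dq}$, which has order $1/d$. Let $\vartheta$ be the first forward difference of sigmoid, or the second forward difference of softplus, with step $\beta$.

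The logistic density is at most $e^{-|z|}$ and has Fourier transform $\pi s/\sinh(\pi s)$. Hence $0\le\vartheta(z)\le8\beta e^{-|z|}$, and with $o\in\{1,2\}$ the order of the difference,
$$|\hat\vartheta(\pi/\beta)|=\frac{\pi^2/\beta}{\sinh(\pi^2/\beta)}\Big(\frac{2\beta}\pi\Big)^o\ge\beta e^{-\pi^2/\beta}.$$

The function $\Xi(z)=\sum_{j\in\mathbb Z}(-1)^j\vartheta(z+j\beta)$ satisfies
$$\Xi(z+\beta)=-\Xi(z),\qquad\int_0^\beta\Xi(z)e^{-\mathrm i\pi z/\beta}dz=\hat\vartheta(\pi/\beta).$$
So $|\Xi(z_0)|\ge e^{-\pi^2/\beta}$ for some $z_0\in[0,\beta]$. Let $t(x)=\frac12\sum_{i\in S}(1-\sqrt d\,x_i)$ count the negative coordinates in $S$. Then
$$\chi_S(x)=\Xi(z_0+\beta t(x))/\Xi(z_0).$$

Every unit in this series has filter norm $\beta\sqrt{d|S|}/2\le B$. Keeping the terms with $|j|\le C'd^2$, for a large constant $C'$, gives error at most $2^{-Cd}$. The output path norm is $\mathcal O(d^2)e^{\pi^2/\beta}\le2^{8\sqrt{dq}/B}$, because $\pi^2/2<8\log2$. Rescale. ∎

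**Lemma B.4 (testing).** *Consider $N$ disjoint pairs of arms with mean rewards $\frac12\pm aF_i$, where $F\in\{\pm1\}^N$ is random. Suppose $m=\lceil T/N\rceil\le1/(16a^2)$. An adversary can force average regret $\Omega(aT)$*

1. *for every policy, if $F$ is uniform;*
2. *for every lazy policy, if $\mathbb EF=0$ and $\mathbb EFF^\top=I$.*

*Proof.* (1) Offer the pairs cyclically. Flipping $F_i$ changes the law of the interaction by relative entropy at most $2ma^2\le1/8$. By Pinsker's inequality, the policy errs with probability at least $1/4$ in every round.

(2) Offer the pairs cyclically in the odd rounds. In each even round, offer two copies of the arm that was just declined. Before every odd round, the multiset of played arms is then deterministic.

For each played arm, sum its rewards minus $\frac12$ and divide by the square root of its count. Drawing each arm's noise sequence in advance shows that, given $F$, these sums form a vector with law $\mathcal N(\nu,I)$. Here $\|\mathbb E\nu\nu^\top\|\le2ma^2$.

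Given its seed, the policy sees this vector only through a fixed projection $\Pi$ of rank at most two. Replacing $\nu$ by zero changes the action distribution by at most $\|\Pi\nu\|/2$ in total variation. The average of this bound is at most $a\sqrt m\le1/4$. With $\nu=0$, the action is independent of $F$ and is wrong with probability $1/2$. So the policy errs with probability at least $1/4$ in every odd round. ∎

## C Proof of Theorem 2

**From hypergraphs to Gaussian tensors.** This step is standard [Ma and Wu, 2015; Zhang and Xia, 2018]. Let $M$ be the largest power of two not exceeding $V/k$. Put $N=M^k$ and $\theta=1/\log M$.

Keep the hyperedges with one vertex in each of $k$ fixed disjoint blocks of size $M$. With probability $1-o(1)$, a planted clique meets the blocks in sets $S_j$ of sizes $\nu_j\asymp M^{1/2-\delta}$. We condition on these sizes. The sets are then independent and uniform.

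Let $\varphi_\theta$ be the density of $\mathcal N(\theta,1)$. Replace a present edge by a draw from $\varphi_\theta$. Replace an absent edge by a draw from the density proportional to $(2\varphi_0-\varphi_\theta)_+$, using rejection sampling. The negative part of $2\varphi_0-\varphi_\theta$ has mass $e^{-\Omega(\log^2M)}$. Up to total variation $o(1)$, we obtain
$$Z=G\quad\text{or}\quad Z=\theta\,\mathbf 1_{S_1}\otimes\dots\otimes\mathbf 1_{S_k}+G,\tag{8}$$
where $G$ has independent standard Gaussian entries.

We can also *clone* a sample of $\mathcal N(a,1)$ into $m$ independent samples of $\mathcal N(a/\sqrt m,1)$, by appending $m-1$ fresh Gaussians and rotating.

Clone $Z$ into $\lceil\log M\rceil$ pairs. For each pair, apply an independent uniform rotation in each mode, using the same rotations for both members. In the planted case the pairs are independent, and each has the form
$$Z'=\lambda U_1+G',\qquad Z''=\lambda U_1+G'',\qquad\lambda^2=\frac{\theta^2\prod_j\nu_j}{2\lceil\log M\rceil}=N^{1/2-\delta+o(1)} .$$
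Here $U_1$ is a product of independent uniform unit vectors, and $G',G''$ are independent noise tensors. Assume for now that $\lambda$ is known.

**Hiding the spike among known spikes.** Fix $1\le K\le N^{1/2-2\delta}$. Draw $U_2,\dots,U_K$ independently from the law of $U_1$, and add $\lambda\sum_{j\ge2}U_j$ to $Z'$. The result is $\lambda F+G'$ with $F=\sum_{j\le K}U_j$.

Clone it into $m=\lceil\sqrt NK^2M^4\rceil$ tensors with mean $\Theta=\lambda F/\sqrt m$. Since $\lambda K/\sqrt m\le M^{-2}$, Lemma B.2 applies to $\Theta$.

Run the bandit algorithm for $T=mN$ rounds, offering each pair $x(i,\pm1)$ exactly $m$ times. When it picks the sign $s$, return $\frac12$ plus $s$ times an unused copy of entry $i$. Let $H_i\in[-1,1]$ be the average sign picked at $i$. With $\|F\|_1=\sum_i|F_i|$, the realized regret is
$$\lambda\sqrt m\,\big(\|F\|_1-\langle H,F\rangle\big).$$

We have $\mathbb EF_i^2=K/N$ and $\mathbb EF_i^4\le(3^k+3)K^2/N^2$. Hölder's inequality gives $\mathbb E\|F\|_1\ge c\sqrt{NK}$ with $c=c(k)>0$. Suppose that the algorithm guarantees
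$$R_T\le\tfrac c2\lambda\sqrt{mNK}.\tag{9}$$
Then $\mathbb E\langle H,F\rangle\ge\frac c2\sqrt{NK}$.

The algorithm's input depends on the spikes only through their sum, so the pairs $(H,U_j)$ all have the same law. Thus
$$\mathbb E\langle H,U_1\rangle\ge\tfrac c2\sqrt{N/K}.$$
The Gram matrix $\Sigma$ of the spikes satisfies $\mathbb E\|\Sigma-I\|_F^2\le K^2/N\le1$. Since $\|H\|^2\le N$,
$$\mathbb E\langle H,U_1\rangle^2=\frac1K\,\mathbb E\sum_j\langle H,U_j\rangle^2\le\frac NK\,\mathbb E\|\Sigma\|\le\frac{2N}K .$$
By the Paley–Zygmund inequality, $\langle H,U_1\rangle\ge\frac c4\sqrt{N/K}$ with probability bounded away from zero.

**The test.** Given $H$ and $U_1$, the statistic $\langle H,Z''\rangle/\sqrt N$ is Gaussian with variance at most one. On the event just described, its mean is at least $c\lambda/(4\sqrt K)\ge N^{\delta/2-o(1)}$. In the null case its mean is zero.

Run the procedure on every pair and for each of the at most $N$ possible values of $\prod_j\nu_j$, cutting off runs that exceed the algorithm's time bound. Declare a clique if some statistic exceeds $\log M$.

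In the null case, the error probability is at most $N\lceil\log M\rceil e^{-(\log M)^2/2}=o(1)$. In the planted case, the runs with the correct value succeed independently with constant probability, so the error probability is again $o(1)$. Thus (9) contradicts HPC.

**The exponents.** The two choices of $K$ give the following.

| $K$ | Order of $T$ | Lower bound on the right side of (9) |
|---|---|---|
| $\lfloor N^{1/2-2\delta}\rfloor$ | $N^{5/2-4\delta+4/k}$ | $N^{7/4-7\delta/2-o(1)}$ |
| $1$ | $N^{3/2+4/k}$ | $N^{1-\delta/2-o(1)}$ |

As $\delta\to0$ and $k\to\infty$, the ratios of the exponents tend to $7/10$ and $2/3$. Also $d=kM\le T^\epsilon$ once $k\ge1/\epsilon$ and $M$ is large. For $K=1$, Lemma B.2 uses a constant number of channels. ∎

## D Proof of Theorem 3

**Lower bounds.** Use the grid arms with $N=M^k$, and apply Lemmas B.2 and B.4 with $T=N\lfloor1/(16a^2)\rfloor$.

For arbitrary policies, take $\Theta=aF$ with $F$ uniform and $a=1/(NM^2)$. Then $T\asymp N^3M^4$ and the regret is $\Omega(N^2M^2)$.

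For lazy policies, take $\Theta=aF$ with $F$ a product of $k$ independent uniform sign vectors and $a=1/(\sqrt NM^2)$. Then $T\asymp N^2M^4$ and the regret is $\Omega(N^{3/2}M^2)$.

Since $d=kN^{1/k}$, letting $k$ grow gives $\alpha_{\rm all}\ge2/3$ and $\alpha_{\rm lazy}\ge3/4$.

**Upper bound for lazy policies.** Let $\Phi(x)=(x^{\otimes\ell})_{\ell\le J}$ and $\Theta=(\Theta_\ell)_{\ell\le J}$. Apply (3) with features $T^{-1/4}\Phi(x_t)$, labels $r_t$ and comparator $T^{1/4}\Theta$. As in Step 2 of Section 6, the total expected squared error is $\tilde{\mathcal O}(\sqrt T)$. Rule (2) with these predictions is lazy, and Lemma 6.3 gives regret $\tilde{\mathcal O}(\sqrt n\,T^{3/4})$.

**Upper bound for arbitrary policies.** We use the halving method for kernel coresets [Phillips and Tai, 2020]. Call a rank-one tensor of degree at most $J$ and norm at most one an *atom*. By Lemma 6.1, $\Theta/\Lambda$ is a convex combination of atoms. By random sampling, it is within Euclidean distance $1/T$ of an average of $4^J$ atoms.

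Bansal et al. [2018] show that any vectors of norm at most one admit random signs whose signed sum is sub-Gaussian with an absolute constant. Given an average of $2k$ atoms, pair them, apply this result to their half-differences, and keep the atom selected by each sign. Since $\|\Phi(x)\|^2\le J+1$, a union bound gives a choice that changes the represented function by $\tilde{\mathcal O}(\sqrt d/k)$ on a fixed $1/T$-net of the unit ball.

Repeat until $k\asymp T^{1/3}$ atoms remain. The errors form a geometric series. Convex combinations of atoms represent $J$-Lipschitz functions, so the approximation extends from the net to the ball.

Rounding the $\mathcal O(kJd)$ parameters gives a uniform cover of the reward class with radius $\tilde{\mathcal O}(\sqrt d/k)$ and log-cardinality $\tilde{\mathcal O}(kd)$. For rewards in $[0,1]$, EXP4 has expected regret $\mathcal O(\sqrt{nT\log|\Pi|})$ against each member of a finite policy class $\Pi$ [Auer et al., 2002]. Apply it to the greedy policies of the cover, after clipping the rewards at $\pm\mathcal O(\log T)$ and rescaling. This gives
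$$R_T=\tilde{\mathcal O}\big(\sqrt{nTkd}+T\sqrt d/k\big)=\tilde{\mathcal O}\big(\sqrt{nd}\,T^{2/3}\big).\qquad∎$$

## E Proof of Theorem 4

### E.1 Part 1

We write the network as a bounded multiple of a mixture of random trees. The idea resembles fast Bernoulli factories for analytic functions [Nacu and Peres, 2005]. Random tree features appear in Daniely et al. [2017], and random features with non-Euclidean penalties in Celentano et al. [2021].

Choose $\tau\in(0,1]$ with $4B(30\mu\log(2/\tau))^{L-1}\tau\le\rho$. In this subsection put
$$\lambda=\sqrt{1+\tau^2},\qquad\zeta(u)=\frac{1+\mathrm i\tau u}\lambda,\qquad Z=\sum_{k\ge0}\frac{\lambda^{-k}}{k+1},\qquad A=10\mu Z .$$
Then $1\le Z=\lambda\log\frac\lambda{\lambda-1}\le3\log(2/\tau)$, so $4BA^{L-1}\tau\le\rho$. Let $K$ be a random integer with $\mathbb P(K=k)=\lambda^{-k}/((k+1)Z)$.

**Lemma E.1.** *Let $h$ be holomorphic near the rectangle $|\operatorname{Re}z|\le2$, $|\operatorname{Im}z|\le\tau$ and real on the real axis. Suppose $h(0)=0$ and $|h'|\le1$ on the rectangle. Then there are complex numbers $|c_k|\le1$ such that*
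$$h(u)=10Z\cdot\tfrac2\pi\,\mathbb E\operatorname{Re}\big(c_K\zeta(u)^K\big)\qquad(-1\le u\le1).$$

*Proof.* Let $\mathcal L$ be the lower half of the rectangle's boundary, running from $-2$ to $2$. Its length is at most $6$. Cauchy's formula and conjugation give
$$h(u)=\operatorname{Re}\frac1{\pi\mathrm i}\int_{\mathcal L}\frac{h(z)\,\zeta'(z)}{\zeta(z)-\zeta(u)}\,dz .$$
We have $|\zeta(u)|\le1$. On $\mathcal L$ we have $|\zeta|\ge\lambda$, because $|1+\mathrm i\tau z|^2$ is at least $(1+\tau^2)^2$ on the bottom side and at least $1+4\tau^2$ on the vertical sides.

Expand the integrand in powers of $\zeta(u)$. The $k$-th coefficient is $\frac1{\pi\mathrm i}\int_{\mathcal L}h\,\zeta'\zeta^{-k-1}dz$. For $k=0$ its modulus is at most $6\sqrt5/\pi$. For $k\ge1$, integration by parts bounds it by $10\lambda^{-k}/(\pi k)$. In both cases it is at most $\frac{20}\pi\lambda^{-k}/(k+1)$. ∎

**Random trees.** A level-$0$ tree computes $Y(x)=\operatorname{sign}\langle v,\tilde x\rangle$, where $v\sim\mathcal N(0,I_{d+1})$ and $\tilde x=(x,\sqrt{1-\|x\|^2})$. We set $\operatorname{sign}0=1$. A level-$l$ tree draws $K$, a uniform phase $\varphi\in[0,2\pi)$ and $K$ independent level-$(l-1)$ trees. It computes
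$$Y(x)=\operatorname{sign}\cos\Big(\varphi+\arctan(\tau)\sum_{j\le K}Y_j(x)\Big).$$
Write $|Y|$ for its number of nodes.

The variable $K$ is stochastically dominated by a geometric variable with ratio $1/\lambda$. Hence $\mathbb Ee^{\tau^2K/8}\le\mathbb E\lambda^{K/2}\le2$. Put $\theta=\tau^2/16$. If $\mathbb Ee^{|Y|/D'}\le2$ at one level, with $D'\ge2$, then Jensen's inequality gives at the next level
$$\mathbb Ee^{\theta|Y|/D'}\le e^{\theta}\,\mathbb Ee^{\theta K}\le e^{1/16}\sqrt2\le2 .$$
At level $0$ we may take $D'=2$. So at level $L$,
$$\mathbb Ee^{|Y|/D}\le2,\qquad D=2(16/\tau^2)^L .\tag{10}$$

Call a function $\psi$ of a tree's random parameters *admissible* if $0\le\psi\le2^{|Y|}$ and $\psi$ has conditional mean one given the shape of the tree. Let $\mathcal C_l$ consist of the functions $x\mapsto\mathbb E[\psi Y(x)]$ with $\psi$ admissible at level $l$.

This set is convex. It is also symmetric, since the output is negated by $v\mapsto-v$ or $\varphi\mapsto\varphi+\pi$ at the root.

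**Lemma E.2.** *$f^*\in\Lambda'\mathcal C_L$, where $\Lambda'=4BA^{L+1}$.*

*Proof.* We first show that, for $h$ as in Lemma E.1,
$$u\in\mathcal C_{l-1}\quad\Longrightarrow\quad h\circ u\in10Z\,\mathcal C_l .\tag{11}$$
Let $\psi$ represent $u$. Then
$$\psi'=\big(1+\operatorname{Re}(c_Ke^{-\mathrm i\varphi})\big)\prod_j\psi(Y_j)$$
is admissible. We have $\mathbb E[e^{-\mathrm i\varphi}\operatorname{sign}\cos(\varphi+t)]=\frac2\pi e^{\mathrm it}$, and $e^{\mathrm iy\arctan\tau}=\zeta(y)$ for $y=\pm1$. Since $\zeta$ is affine,
$$\mathbb E[\psi'Y(x)\mid K]=\tfrac2\pi\operatorname{Re}\big(c_K\zeta(u(x))^K\big),$$
which proves (11).

Next we show by induction that a unit of path norm $\kappa>0$ in layer $l$ belongs to $\mathbb R+4\kappa A^l\mathcal C_l$. Units with $\kappa=0$ are constant.

For a unit vector $w$, the admissible function $1+\operatorname{sign}\langle v,(w,0)\rangle$ represents $u(x)=\frac2\pi\arcsin\langle w,x\rangle$. So a first-layer pre-activation equals $b+g(u)$, with $u\in\mathcal C_0$ and $g(u)=\kappa'\sin(\pi u/2)$ for some $\kappa'\le\kappa$. In a later layer, induction and convexity give the same form with $u\in\mathcal C_{l-1}$ and $g(u)=4\kappa A^{l-1}u$.

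In both cases $|g'|\le4\kappa A^{l-1}$ on the rectangle, so $|\operatorname{Im}g|\le\rho$ there. The induction step is (11) with
$$h=\frac{\sigma(b+g)-\sigma(b)}{4\mu\kappa A^{l-1}} .$$

Thus $f^*\in b+R\,\mathcal C_L$ with $R=4BA^L$. For networks with fewer than $L$ layers, use (11) with $h(u)=u$ to reach level $L$. Since $f^*\in[0,1]$ at an offered arm, $|b|\le1+R$.

Finally, $1+\mathbf 1\{K=0\}\cos\varphi$ represents the constant $2/(\pi Z)$, and $R+\frac{\pi Z}2(1+R)\le AR$. ∎

**The algorithm.** Let $s=D\log(2T)$, and let $m$ be the least positive integer with
$$m\ge2(d+2)(2T)^{2D+2}\log(ms+1).$$
Draw $m$ independent level-$L$ trees, replacing any tree that exceeds $s$ nodes by the constant $1$.

Start with uniform weights $w_1$. Predict $\Lambda'\sum_iw_{t,i}Y_i(x)$, clipped to $[0,1]$, and play by (2). Update
$$w_{t+1,i}\propto w_{t,i}\exp\big(-\eta(\hat f_t(x_t)-r_t)Y_i(x_t)\big),\qquad\eta=\sqrt{D/T}.$$
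The running time is polynomial.

**Analysis.** Let $\psi$ represent $f^*/\Lambda'$. Put $\tilde w_i=\psi(Y_i)\mathbf 1\{|Y_i|\le s\}/m$ and $W=\sum_i\tilde w_i$. By (10) and admissibility, truncation removes mass at most $1/T$. Also $m\tilde w_i\le(2T)^D$.

Given the trees, the vector $(\tilde w_iY_i(x))_i$ depends on $x$ through the signs of at most $ms$ linear forms in $\mathbb R^{d+1}$. It therefore takes at most $(ms+1)^{d+1}$ values. Symmetrization, Massart's finite class lemma and the choice of $m$ give
$$\mathbb E\sup_x\Big|\sum_i\tilde w_iY_i(x)-\frac{f^*(x)}{\Lambda'}\Big|\le\frac2T .$$
A variance bound similarly gives $\mathbb E|W-1|\le2/T$.

Let $w^*=\tilde w/W$ if $W\ge1/2$, and $w^*=w_1$ otherwise. Then $\|w^*-\tilde w\|_1\le3|W-1|$. So $\Lambda'\sum_iw_i^*Y_i$ approximates $f^*$ with expected uniform error at most $8\Lambda'/T$. Since $mw^*_i\le2\cdot2^{|Y_i|}$, admissibility and (10) give
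$$\mathbb E\,\mathrm{KL}(w^*\|w_1)\le\log2+2\log2\cdot\mathbb E|Y|\le\log2+2(\log2)^2D\le D .$$

For losses $\ell_t$, exponential weights has regret at most $\mathrm{KL}(w^*\|w_1)/\eta+\frac\eta2\sum_t\|\ell_t\|_\infty^2$ against $w^*$. Here $\mathbb E\|\ell_t\|_\infty^2\le2$, and $w^*$ is fixed before round one. Taking expectations and using clipping as in Section 6,
$$\mathbb E\sum_t(\hat f_t(x_t)-f^*(x_t))^2\le\Lambda'(D/\eta+\eta T)+8\Lambda'\le4\Lambda'\sqrt{DT}.$$
Lemma 6.3 with the optimal $\gamma$ gives $R_T\le6\sqrt{n\Lambda'}\,D^{1/4}T^{3/4}$. ∎

### E.2 Part 2

Split the cube into $N=2^{d-1}$ pairs that differ in the first coordinate. We use Lemma B.3 with $q=d$.

For arbitrary policies, take $d=\lceil\frac12\log_2T\rceil$ and $a=2^{-8d/B}N^{-1/2}$. By Parseval's identity, every $F\in\{\pm1\}^N$ has Fourier $\ell_1$ norm at most $\sqrt N$. So the rewards $\frac12\pm aF_i$ are realized to accuracy $T^{-2}$ in $\mathcal F(1,B)$. Lemma B.4(1) gives regret $\Omega(T^{3/4-4/B})$.

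For lazy policies, take $d=\lceil\log_2T\rceil+1$ and $a=2^{-8d/B}$. Let $F$ be a uniformly random parity of the last $d-1$ coordinates, multiplied by a random sign. Lemma B.4(2) gives regret $\Omega(T^{1-8/B})$. ∎

### E.3 Part 3

We may assume $\epsilon<1/4$. Take $\delta=\epsilon$, $k=\lceil1/\epsilon\rceil$ and $B=32\sqrt k/\delta$. Start from (8) and put $T=M^k$.

Index each block by the parities on $\log_2M$ bits, and apply the normalized Hadamard transform in every mode. The result $\tilde Z(x_1,\dots,x_k)$ has independent Gaussian entries of variance one. Their mean is zero in the null case. In the planted case it is
$$F(x)=\theta\prod_jy_j(x_j),\qquad y_j=M^{-1/2}\sum_{i\in S_j}\chi_i .$$

For each $x$, offer once the two arms $(x,s)$, $s=\pm1$, scaled to the cube of dimension $d=k\log_2M+1$. Return the reward $\frac12+s\tilde Z(x)$.

*The rewards come from a small network.* For $q=\log_2M+1$ we have $2^{-8\sqrt{dq}/B}\ge M^{-\delta/2}$. By Lemma B.3, the functions $sy_1,y_2,\dots,y_k$ are linear combinations of $\mathcal O(M^{1/2-\delta}d^2)$ first-layer units, to any fixed inverse-polynomial accuracy. These combinations have path norm $\mathcal O(M^{-\delta/2})$.

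Since $|y_j|=\mathcal O(M^{-\delta})$, Lemma B.1 multiplies them to accuracy $T^{-2}$ using $\mathcal O(1)$ second-layer units. For large $M$, the network lies in $\mathcal F(2,B)$ and has at most $\sqrt M\le T^\epsilon$ parameters.

*The attainable gain is large.* For uniform $x_j$, the sum $\sum_{i\in S_j}\chi_i$ has second moment $\nu_j$. Its fourth moment, averaged over $S_j$, is at most $3\nu_j^2+\nu_j^4/(M-3)\le4\nu_j^2$.

By Markov's inequality, with probability $1-o(1)$ the fourth moment is at most $\nu_j^2\log M$ for every $j$. Hölder's inequality then gives $\sum_{x_j}|y_j(x_j)|\ge\sqrt{M\nu_j/\log M}$, so
$$\sum_x|F(x)|\ge T^{3/4-\epsilon/2-o(1)} .$$

*The test.* Let $s_t$ be the chosen signs, and consider the statistic $\sum_ts_t\tilde Z(x_t)$. In the null case it has law $\mathcal N(0,T)$. In the planted case it equals $\sum_x|F(x)|$, minus the realized regret, plus a variable with law $\mathcal N(0,T)$.

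Suppose $R_T=\mathcal O(T^{3/4-\epsilon})$. By Markov's inequality, the statistic exceeds $T^{3/4-\epsilon}$ with probability $1-o(1)$ in the planted case. It does so with probability $o(1)$ in the null case. This contradicts HPC. ∎
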